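# Generic Gains Yield Interval Excitation in Composite Adaptive Control of Revolute Robots, Even in Regulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parameter convergence in composite adaptive control rests on interval excitation (IE) of a closed-loop regressor, which is usually assumed. We prove that the feedback generically creates it. Fix a fully actuated revolute robot with a minimal parameterization and an irreducible inertia matrix, a piecewise analytic reference, an initial state, and one of three recently proposed power-balance controllers. For all admissible diagonal gains outside an algebraic hypersurface, either the tracking error is identically zero, or the regressor is IE and all errors converge exponentially. In set-point regulation, the regressor is then IE exactly when the robot moves. No probing signal is added.

The result follows from a general one on analytic integrator chains with matched nonlinearities. If no channel has zero output for all gains, then generic linear feedback makes any given finite, linearly independent family of analytic functions of time and state IE. The results concern noise-free models and give no uniform excitation level.

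## 1 Introduction

Composite adaptive robot controllers were introduced in [4], with parameter convergence under persistent excitation. Concurrent learning [6], composite learning [7] and the least squares plus dynamic regressor extension and mixing (LS+DREM) estimator [3] need only *interval excitation* [5]. Cervantes-Pérez, Romero, Ortega, Santibáñez and Sandoval [1] combine LS+DREM with the power-balance parameterization [2] and obtain three tracking controllers of this kind.

However, IE is a hypothesis on the closed-loop trajectory, which depends on the unknown plant. It is asserted in [1], without proof, that standard tasks satisfy it, regulation included. There are reasons for doubt. A constant reference supplies no excitation, and feedback can destroy identifiability [17]. Moreover, the power balance provides only one scalar equation, whose excitation requirements are regarded as severe [2]. We show that the assertion is nevertheless true for almost every tuning, under explicit nondegeneracy conditions, and false for some tunings.

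Earlier results treat excitation in other ways.

- Information can be supplied from outside, through generic inputs [11], random inputs [12] or a suitable reference [16].
- Convergence can be restricted to the excited parameter directions [8].
- Informativity of initial states is characterized for polynomial systems in [10]. Trajectories that determine an analytic vector field are studied in [15].
- Karafyllis and Krstic [9] identify all parameters from any nonzero regulation transient. This is the closest conclusion to ours, but it requires a parameter-observability hypothesis to be checked for the closed loop at hand.
- For analytic families of experiments, one informative experiment implies that almost all are informative [14]; see also [13].

We use the last principle. The difficulty is to find the one informative experiment when the plant, reference and initial state are fixed and only the gains may vary. Three ingredients make this possible.

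**M1** One gain at a time is sent to infinity. A relation satisfied by the trajectories then extends to the whole fast direction.

**M2** Taylor coefficients of the solution are polynomial in that gain. This prevents the fast mode from being absent, even when the initial error is zero.

**M3** The channels are ordered so that each is disturbed while all later ones are locked.

High gain is only a device of the proof. The conclusions hold for gains of any size. The contributions are as follows.

**C1** Generic linear feedback excites any given analytic dictionary in systems with matched nonlinearities, provided no channel is idle (Proposition 1 and Corollary 1).

**C2** For revolute robots, the IE assumption of [1] holds on every interval $[0,T]$ for generic gains. It suffices that every joint has an initial error, or that the inertia matrix is irreducible and the start is not exact (Proposition 2).

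**C3** With irreducible inertia and generic gains, perfect tracking is the only alternative to IE (Proposition 3).

Section 2 states the problem and Section 3 collects background material. Section 4 contains the main results, Section 5 gives examples and Section 6 concludes. The longer proofs are in the appendices.

**Notation.** Analytic means real analytic. A property holds for *generic* values of a parameter if it holds outside the zero set of a nonzero polynomial. A vector signal $\Omega$ is IE on $[0,T]$ if $\int_0^T\Omega\Omega^\top dt>0$, that is, if its components are linearly independent there. It is IE if this holds for some $T$. A symmetric matrix is *irreducible* if no permutation of the coordinates splits it into two diagonal blocks. For an index set $S$, $x_S$ and $H_{SS}$ denote the corresponding subvector and principal submatrix.

## 2 System Dynamics and Problem Formulation

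### 2.1 System dynamics

Consider the Euler–Lagrange system

$$M(q)\ddot q+C(q,\dot q)\dot q+\nabla U(q)+R\dot q=\tau,\qquad q,\tau\in\mathbb R^n,\tag{1}$$

with $M(q)>0$. We have $(M,U,R)=(M_\theta,U_\theta,R_\theta)$, where $\theta\in\mathbb R^\ell$ is unknown and $\vartheta\mapsto(M_\vartheta,U_\vartheta,R_\vartheta)$ is a known linear map. The matrix $M_\vartheta$ is symmetric, $R_\vartheta$ is constant and diagonal, and $C_\vartheta$ is built from the Christoffel symbols of $M_\vartheta$. Define $Y$ by

$$Y(q,\dot q,a,b)\vartheta=M_\vartheta(q)b+C_\vartheta(q,\dot q)a+\nabla U_\vartheta(q)+R_\vartheta\dot q.$$

**Assumption 1.** For every $\vartheta$, the functions $M_\vartheta$ and $\nabla U_\vartheta$ are analytic and $2\pi$-periodic in each coordinate. The triple $(M_\vartheta,\nabla U_\vartheta,R_\vartheta)$ vanishes identically only for $\vartheta=0$.

The first part holds for every serial revolute arm under gravity. The second says that the parameterization is minimal; without it no trajectory is IE.

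**Assumption 2.** The reference $q_\star$ is $C^1$, and $q_\star,\dot q_\star,\ddot q_\star$ are bounded. The half-line $[0,\infty)$ splits into a locally finite family of closed intervals, near each of which $q_\star$ extends analytically.

This includes set-points, sinusoids and splines. We write $e=q-q_\star$.

### 2.2 Problem formulation

The robot, the reference and the initial state are given. We ask for which gains the power-balance regressor is IE under the controllers of [1], left unmodified.

## 3 Background Material

### 3.1 The power-balance regression and its estimator

Let $\varphi=Y(q,\dot q,\dot q,\ddot q)^\top\dot q$. Then

$$\varphi^\top\vartheta=\frac{d}{dt}\Big[\tfrac12\dot q^\top M_\vartheta\dot q+U_\vartheta\Big]+\dot q^\top R_\vartheta\dot q,\qquad \varphi^\top\theta=\dot q^\top\tau.$$

The friction entries are $\dot q_i^2$, as in [2, Remark 2]. For $\lambda>0$, the filters

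$$\dot\Omega=-\lambda\Omega+\varphi,\qquad\dot\nu=-\lambda\nu+\dot q^\top\tau,\qquad\Omega(0)=0,\quad\nu(0)=0,\tag{2}$$

give $\nu=\Omega^\top\theta$. The LS+DREM extension is

$$\dot{\hat\mu}=\alpha Q\Omega(\nu-\Omega^\top\hat\mu),\qquad\dot Q=-\alpha Q\Omega\Omega^\top Q+\beta_QQ,\qquad\dot\zeta=-\beta_Q\zeta.$$

Here $Q(0)=I/f_0$, $\zeta(0)=1$ and $\beta_Q=\beta_0(1-\|Q\|/\rho)$, with $\alpha,f_0,\beta_0>0$ and $\rho\ge1/f_0$. Put

$$\Psi=I-\zeta f_0Q,\qquad\Delta=\det\Psi,\qquad\mathcal Y=\operatorname{adj}(\Psi)\,[\hat\mu-\zeta f_0Q\hat\mu(0)].$$

The identity $\mathcal Y=\Delta\theta$ holds regardless of excitation [3].

**Lemma 1.** The signal $\Delta$ is nonnegative and nondecreasing, and $\Delta(T)>0$ if and only if $\Omega$ is IE on $[0,T]$.

*Proof.* Differentiation shows that $(\zeta f_0Q)^{-1}=I+G$, where $G(t)=(\alpha/f_0)\int_0^t\Omega\Omega^\top/\zeta$. Hence $\Delta=\prod_i g_i/(1+g_i)$, where the $g_i$ are the eigenvalues of $G$. ∎

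### 3.2 The three controllers

Let $s=\dot e+K_Se$, $\dot q_r=\dot q_\star-K_Se$ and $Y_r=Y(q,\dot q,\dot q_r,\ddot q_r)$. The controllers of [1, Propositions 3–5] are

$$\tau=k_IY_r\hat\theta-K_Ds-K_Pe,\qquad\dot{\hat\theta}=-k_I\Gamma Y_r^\top\chi+\Gamma\Delta(\mathcal Y-k_I\Delta\hat\theta),\tag{3}$$

with $k_I>0$ and one of the following choices:

- **(I)** $K_S>0$ diagonal and $\chi=s$.
- **(II)** $K_S=0$ and $\chi=\dot e$.
- **(III)** $K_S=0$ and $\chi=\beta\dot e+\psi$, where $\psi=2e/(1+2\|e\|^2)$.

A *tuning* is a triple $(K_P,K_D,\Gamma)$ of diagonal matrices. It is *admissible* if they are positive definite and, for (III), if $\beta$ is large enough relative to $K_P,K_D$, as in Appendix C. All other constants are fixed. We write $\tilde\theta=\hat\theta-\theta/k_I$.

**Lemma 2.** Under Assumptions 1 and 2 and an admissible tuning, solutions exist for all $t\ge0$. If $\Omega$ is IE, then $(e,\dot e,\tilde\theta)\to0$ exponentially, with constants that depend on the trajectory.

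The proof uses the Lyapunov functions of [1] and is given in Appendix C.

Deleting the term containing $\Delta$ from (3) gives the *direct loop*. Setting also $\Gamma=0$ gives the *frozen loop*.

### 3.3 A zero–one principle

**Lemma 3.** Let $\Phi(t;k)$ be an analytic vector function evaluated along the solution of an analytic differential equation with fixed initial state. Suppose that the function and the equation depend analytically on $k\in\mathbb R^m$. Let $\mathcal B$ be the set of $k$ for which the components of $\Phi(\cdot;k)$ are linearly dependent near $t=0$.

1. Either $\mathcal B=\mathbb R^m$, or $\mathcal B$ has measure zero. In the second case, if the dependence on $k$ is polynomial, a generic $k$ lies outside $\mathcal B$.
2. If $m=1$, the dependence is polynomial and $\mathcal B=\mathbb R$, then there is a polynomial vector $c(\varepsilon)$ with $c(0)\ne0$ and $c(\varepsilon)^\top\Phi(\cdot;1/\varepsilon)\equiv0$ for all $\varepsilon\neq0$.

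*Proof.* The derivatives $\partial_t^i\Phi(0;k)$ are iterated Lie derivatives, so they are analytic, respectively polynomial, in $k$. The set $\mathcal B$ is the common zero set of the maximal minors of the matrix they form. This proves part 1. In part 2 that matrix has a nonzero annihilating vector over the field $\mathbb R(\varepsilon)$. Clear its denominators and remove common powers of $\varepsilon$. ∎

## 4 Excitation Generated by Feedback

### 4.1 Systems with matched nonlinearities

Consider $n$ channels with outputs $e_i$ and orders $r_i\ge1$. Put

$$x_i=(e_i,\dot e_i,\dots,e_i^{(r_i-2)}),\qquad v_i=e_i^{(r_i-1)},$$

where $x_i$ is empty if $r_i=1$. The closed loop is

$$\frac d{dt}[H(t,x)v]=h(t,x,v,\xi)+u,\qquad\dot\xi=g(t,x,v,\xi),\qquad u_i=-p_i^\top x_i-d_iv_i.\tag{4}$$

The functions $H=H^\top>0$, $h$ and $g$ are analytic for $t$ in an open interval $\mathcal I\ni0$ and all values of the other arguments. They do not depend on the gains $(p,d)$. The state $\xi$ may contain internal dynamics, integrators or parameter estimates. For $r_i=2$, the feedback is a diagonal PD law.

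Fix the initial state. Channel $i$ is *idle* if $e_i\equiv0$ near $t=0$ for all gains.

**Proposition 1.** Suppose that no channel of (4) is idle. Let $\Phi_1,\dots,\Phi_m$ be linearly independent analytic functions of $(t,x,v)\in\mathcal I\times\mathbb R^{r_1+\dots+r_n}$. Then, for generic $(p,d)$, the signal $\Phi(t,x(t),v(t))$ is IE on $[0,T]$ for every $T>0$ in the interval of existence.

The proof is given in Appendix B. The hypothesis cannot be dropped, since $\Phi=e_i$ vanishes on an idle channel. A channel with a nonzero initial state is never idle. The next lemma covers channels that start at zero.

**Lemma 4.** If $H_0=H(0,x(0))$ is irreducible, then either all channels are idle or none is.

*Proof.* Suppose that channel $j$ is idle and that, for some gains, $e_k=ct^m+O(t^{m+1})$ with $c\ne0$. Add $\eta e_k\mathsf b$ to $u$, where $\mathsf b\in\mathbb R^n$, and differentiate the solution with respect to $\eta$ at $\eta=0$.

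In the coordinates $(x,Hv,\xi)$, the variational equation has zero initial data. Only its second component is forced, by $e_k\mathsf b$. Therefore

$$\partial_\eta v=\frac{c\,t^{m+1}}{m+1}H_0^{-1}\mathsf b+O(t^{m+2}).\tag{5}$$

If $\mathsf b$ is the $k$th unit vector, the perturbation is a change of gain, so $\partial_\eta v_j\equiv0$ and $(H_0^{-1})_{jk}=0$. Thus $H_0^{-1}$, and hence $H_0$, is block diagonal with respect to the idle and non-idle channels. ∎

The following consequence concerns the plant class common in concurrent learning.

**Corollary 1.** Consider

$$\dot x=Ax+B[u+h(t,x,\xi)],\qquad\dot\xi=g(t,x,\xi),\qquad u=-Kx,$$

with $(A,B)$ controllable, $B$ of full column rank, and $h,g$ analytic as above. Fix an initial state for which $x\not\equiv0$ for some $K$. Then any given finite, linearly independent analytic family $\Phi(t,x)$ is IE, for generic $K$, on every $[0,T]$ in the interval of existence.

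*Proof.* Linear changes of state and input, with linear terms absorbed in $h$, give the Brunovský form, which is (4) with $H=I$ and a full gain matrix. Some $e_k$ is nonzero for some $K$. Take $\mathsf b$ to be the $j$th unit vector in (5). This shows that no $e_j$ vanishes for all $K$.

Taylor coefficients are polynomial in $K$, so one $K$ makes every $e_j$ nonzero. Absorb its cross-channel terms in $h$. Proposition 1 now gives one informative gain, and Lemma 3 completes the proof. ∎

### 4.2 The power-balance regressor

The regressor $\varphi$ contains accelerations, so Proposition 1 does not apply to it directly. We call the start *exact* if

$$e(0)=\dot e(0)=0\quad\text{and}\quad Y(q_\star,\dot q_\star,\dot q_\star,\ddot q_\star)\,\tilde\theta(0)\equiv0\ \text{ for small }t\ge0.$$

This is precisely the case in which the frozen loop initially tracks without error.

**Proposition 2.** Let Assumptions 1 and 2 hold. Fix one of the controllers (I)–(III) and an initial state. Suppose that at least one of the following holds:

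- **(a)** $(e_i(0),\dot e_i(0))\ne(0,0)$ for every joint $i$.
- **(b)** $M(q(0))$ is irreducible and the start is not exact.

Then, for a generic admissible tuning, $\Omega$ is IE on $[0,T]$ for every $T>0$. Consequently $\theta=\mathcal Y(t)/\Delta(t)$ for all $t>0$, and $(e,\dot e,\tilde\theta)\to0$ exponentially.

*Proof.* We use the analytic extension of the first piece of $q_\star$.

*Step 1: no joint of the frozen loop is idle.* Put $\bar K_P=K_P+K_DK_S$. The frozen loop is

$$\ddot q=\omega(t,q,\dot q)-M^{-1}(\bar K_Pe+K_D\dot e),\tag{6}$$

where

$$\omega=M^{-1}\big[k_IY_r\hat\theta(0)-C\dot q-\nabla U-R\dot q\big].$$

This has the form (4), with $r_i=2$, $H=M(q_\star+e)$ and gains $(\bar K_P,K_D)$. Under (a) no joint is idle. Under (b) some joint is not idle, so none is, by Lemma 4.

*Step 2: some frozen loop is informative.* Substitution of (6) into $\varphi^\top\vartheta$ gives the analytic function

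$$F(t,q,\dot q)=\dot q^\top\Big[M_\vartheta\big(\omega-M^{-1}(\bar K_Pe+K_D\dot e)\big)+C_\vartheta\dot q+\nabla U_\vartheta+R_\vartheta\dot q\Big].$$

It is linear in $\vartheta$ and affine in the gains, so all these functions lie in one finite-dimensional space. Apply Proposition 1 to a basis of that space, and choose gains for which its conclusion holds and $\bar K_P$ is invertible.

Suppose that $\varphi^\top\vartheta\equiv0$ along the solution. Then $F$ vanishes for all $(t,q,\dot q)$. Its gradient in $\dot q$ at $\dot q=0$ gives

$$M_\vartheta\Big[\omega(t,q,0)-M^{-1}\big(\bar K_P(q-q_\star)-K_D\dot q_\star\big)\Big]+\nabla U_\vartheta=0.\tag{7}$$

At $\dot q=0$, the Coriolis terms vanish and $\ddot q_r=\ddot q_\star+K_S\dot q_\star$. Hence $\omega(t,q,0)$ is periodic in $q$. Shifting each $q_i$ by $2\pi$ in (7) and subtracting gives $M_\vartheta M^{-1}\bar K_P=0$.

Thus $M_\vartheta\equiv0$, and (7) gives $\nabla U_\vartheta\equiv0$. Now $F=\dot q^\top R_\vartheta\dot q$, so $R_\vartheta=0$. Assumption 1 yields $\vartheta=0$.

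*Step 3: a generic direct loop is informative.* The direct loop and its expression for $\varphi$ are polynomial in the tuning. By Step 2, the components of $\varphi$ are independent near $t=0$ for one tuning with $\Gamma=0$. By Lemma 3, they are independent for a generic tuning.

*Step 4: return to the composite loop.* Take an admissible tuning as in Step 3, and suppose that $\Omega^\top\vartheta\equiv0$ on $[0,T]$ with $\vartheta\ne0$. By Lemma 1, $\Delta\equiv0$ on $[0,T]$, so the composite loop coincides there with the direct loop. But (2) gives $\varphi^\top\vartheta\equiv0$, contradicting Step 3.

The remaining claims follow from Lemmas 1 and 2. ∎

### 4.3 Perfect tracking or excitation

**Proposition 3.** Let Assumptions 1 and 2 hold, and let $M(q)$ be irreducible for all $q$. Fix one of the controllers (I)–(III) and any initial state. For a generic admissible tuning, at least one of the following holds:

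1. $e(t)=0$ for all $t\ge0$.
2. $\Omega$ is IE, and $(e,\dot e,\tilde\theta)\to0$ exponentially.

In particular, for a constant reference and such a tuning, $\Omega$ is IE if and only if $\dot q\not\equiv0$.

*Proof.* If the start is not exact, apply Proposition 2. Otherwise, let $t_1$ be the left end of the first analytic piece on which $Y(q_\star,\dot q_\star,\dot q_\star,\ddot q_\star)\tilde\theta(0)\not\equiv0$. Put $t_1=\infty$ if there is no such piece. Up to $t_1$, the direct loop has $e\equiv0$ and $\hat\theta\equiv\hat\theta(0)$ for every tuning.

If $t_1<\infty$, the state of the direct loop at $t_1$ is independent of the tuning. Steps 1–3 above therefore apply from $t_1$, and Step 4 with $T>t_1$ gives IE. If $t_1=\infty$ and $\Omega$ is not IE, the composite loop is the direct loop for all time, so $e\equiv0$.

For a constant reference, $\dot q\not\equiv0$ excludes the first alternative, while $\dot q\equiv0$ gives $\Omega\equiv0$. ∎

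The proof uses irreducibility only at $q(0)$ or at $q_\star(t_1)$.

**Remark 1.** Since $\varphi=Y^\top\dot q$, IE of $\Omega$ implies linear independence of the columns of the classical torque regressor. Under the hypotheses of Proposition 2, both regressions are therefore generically identifiable. Reducing $n$ equations to one costs no rank, although it may worsen conditioning.

### 4.4 Consequences for tuning

The exceptional hypersurface depends on the robot, the reference and the initial state. The designer need not know it. A tuning drawn once from any probability density on the admissible set, however concentrated near a nominal tuning, avoids it with probability one.

This guarantees rank, and no uniform convergence rate is possible. In regulation, take $e=\dot e=0$ and an estimate that is wrong only in its inertia and friction entries. The robot stays at rest and the estimate never changes. By continuity, nearby initial states need arbitrarily long to reduce the parameter error.

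## 5 Examples

### 5.1 The two-link arm of [1]

This arm has seven parameters and satisfies Assumption 1. The values reported in [1] give

$$M_{12}(q)=0.101+0.083\cos q_2>0,$$

so $M$ is irreducible in every posture. By Proposition 2, under generic gains any regulation transient determines all seven parameters. With $\hat\theta(0)=0$, it is enough to release the arm at a set-point where the gravity torque is nonzero.

The experiments of [1] start at rest at the origin, with $\hat\theta(0)=0$ and $q_\star(t)=ct^3+O(t^4)$, where $c\ne0$. The initial tracking error is zero, but

$$Y(q_\star,\dot q_\star,\dot q_\star,\ddot q_\star)\theta=6tM(0)c+O(t^2).$$

The start is not exact, so Proposition 2(b) covers this task.

### 5.2 Exceptional tunings exist

Take $M=\operatorname{diag}(\theta_1,\theta_2)$, $U=0$, $R=\operatorname{diag}(\theta_3,\theta_4)$ and $q_\star=0$. Give the two axes equal parameters, equal initial estimates and equal nonzero initial errors. Condition (a) of Proposition 2 holds.

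If the axes also have equal gains, uniqueness gives $q_1\equiv q_2$. Two entries of $\Omega$ then coincide, so $\Delta\equiv0$. Under (II) or (III), the inertia columns of $Y_r$ vanish and the inertia estimates never change. Thus "generic" cannot be replaced by "every" in Proposition 2.

## 6 Conclusions

For minimally parameterized revolute robots with irreducible inertia and piecewise analytic references, the excitation assumed in [1] follows from a generic choice of gains, unless tracking is already perfect. The underlying result holds for analytic systems with matched nonlinearities, of any order, with no idle channel. Lower bounds on the excitation level, which are needed to quantify the effect of noise, are not obtained here.

## Appendix A. A High-Gain Lemma

The singular perturbation view of high gain is classical [18], and the series $\Xi$ below is a formal counterpart of Fenichel's fast fibres [19]. We use it to show that a relation along the solutions holds on the entire fibre.

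**Lemma 5.** Consider, with $y$ scalar,

$$\dot X=f(t,X,y,\varepsilon),\qquad\varepsilon\dot y=-a(t,X)y+\varepsilon b(t,X,y,\varepsilon),\tag{8}$$

with initial state $(X_0,y_0)$ independent of $\varepsilon$. Let $f,a,b$ and $F(t,X,y,\varepsilon)$ be analytic near the line $\{(0,X_0,y,0):y\in\mathbb R\}$, and let $a_0=a(0,X_0)>0$. Let $\bar X$ solve $\dot{\bar X}=f(t,\bar X,0,0)$ with $\bar X(0)=X_0$. Assume that:

1. for some $k\ge0$, the derivative $y^{(k)}(0;\varepsilon)$ does not tend to zero as $\varepsilon\downarrow0$;
2. for all small $\varepsilon>0$, $F$ vanishes along the solution near $t=0$.

Then $F(t,\bar X(t),y,0)=0$ for all $(t,y)$ near $(0,0)$.

*Proof.* Let $\mathcal O$ be the ring of analytic functions of $y\in\mathbb R$. We work in $\mathcal O[[t,\varepsilon]]$, graded by total degree in $(t,\varepsilon)$. No convergence of these series is needed.

*Step 1: a formal invariant surface.* We construct $\Xi=X_0+\sum_{k\ge1}\Xi_k$, with $\Xi_k$ of degree $k$, such that

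$$\varepsilon\partial_t\Xi+P\,\partial_y\Xi=\varepsilon f(t,\Xi,y,\varepsilon),\qquad\Xi(0,y_0,\varepsilon)=X_0,\tag{9}$$

where $P=-a(t,\Xi)y+\varepsilon b(t,\Xi,y,\varepsilon)$. In degree $k$ the equation reads

$$(\varepsilon\partial_t-a_0y\partial_y)\Xi_k=E_k.$$

Here $E_k$ is the degree-$k$ part of $\varepsilon f-(P+a_0y)\partial_y\Xi$, and it involves only $\Xi_1,\dots,\Xi_{k-1}$.

The polynomial $E_k(t,0,\varepsilon)$ is divisible by $\varepsilon$. It is therefore the image under $\varepsilon\partial_t$ of a degree-$k$ polynomial independent of $y$. The rest of $E_k$ vanishes at $y=0$. On such functions $y\partial_y$ is bijective, with inverse $c\mapsto\int_0^yc(u)\,du/u$. The operator $\varepsilon\partial_t$ commutes with it and is nilpotent in degree $k$.

Hence the equation for $\Xi_k$ is solvable. Adding a constant multiple of $\varepsilon^k$ enforces the initial condition.

At $\varepsilon=0$, equation (9) gives $a\,y\,\partial_y\Xi=0$, so $\Xi(t,y,0)$ is independent of $y$. Now put $y=0$ in (9), divide by $\varepsilon$ and put $\varepsilon=0$. The result shows that $\Xi(t,y,0)$ is the Taylor series of $\bar X(t)$.

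*Step 2: the solution lies on this surface.* In the time $s=t/\varepsilon$, system (8) is regular, and its solution $(X,y)(s,\varepsilon)$ is analytic near $(0,0)$. Its expansion in $\varepsilon$ is the unique formal solution, since each coefficient is determined recursively by a linear initial value problem.

Solve $\partial_sy=P(\varepsilon s,y,\varepsilon)$, $y(0)=y_0$, formally in $\varepsilon$, and put $X=\Xi(\varepsilon s,y,\varepsilon)$. By (9), this is a formal solution with the same initial state, so the two coincide. Consequently, the series

$$G(t,y,\varepsilon)=F(t,\Xi(t,y,\varepsilon),y,\varepsilon)$$

satisfies

$$G(\varepsilon s,y(s,\varepsilon),\varepsilon)=0.\tag{10}$$

*Step 3: the fast mode is present.* There is a series $\eta(t,\varepsilon)$ without constant term such that $\varepsilon\partial_t\eta=P(t,\eta,\varepsilon)$. Indeed, in each degree one inverts $\varepsilon\partial_t+a_0$. Setting $\varepsilon=0$ gives $\eta(t,0)=0$.

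Put $Z=y(s,\varepsilon)-\eta(\varepsilon s,\varepsilon)$. If $Z$ were the zero series, every time derivative $y^{(k)}(0;\varepsilon)$ would have the expansion $\partial_t^k\eta(0,\varepsilon)=O(\varepsilon)$. This contradicts hypothesis 1.

Let $r\ge0$ be the order of $Z$ in $\varepsilon$. Subtracting the equations for $y$ and $\eta$ gives $\partial_sZ=-a_0Z+O(\varepsilon^{r+1})$. Therefore

$$Z=\varepsilon^r\big(z_0e^{-a_0s}+O(\varepsilon)\big),\qquad z_0\ne0.$$

*Step 4: the series $G$ vanishes.* Suppose that it does not. Then $\tilde G(t,z,\varepsilon)=G(t,\eta+z,\varepsilon)$ is nonzero.

If $r=0$, take its part of lowest degree in $(t,\varepsilon)$. If $r\ge1$, expand also at $z=0$, give $(t,z,\varepsilon)$ the weights $(1,r,1)$, and take the part of lowest weight. In either case, the corresponding power of $\varepsilon$ in (10) yields

$$\sum_{l=0}^Ls^l\,c_l(z_0e^{-a_0s})=0,$$

with $c_l\in\mathcal O$ not all zero. By analyticity, this holds for all real $s$.

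Let $m$ be the smallest order of vanishing of the $c_l$ at $0$. Multiply by $e^{ma_0s}$ and let $s\to\infty$. We obtain a nonzero polynomial in $s$ that tends to zero, which is impossible.

Thus $G=0$. Setting $\varepsilon=0$ and using Step 1 proves the lemma. ∎

## Appendix B. Proof of Proposition 1

Let $\mathcal F$ be a vector space of analytic functions of $(t,z)$. Call a curve $z(t)$ *$\mathcal F$-free* if no nonzero $F\in\mathcal F$ vanishes along it near $t=0$.

Write $\dot x_i=J_ix_i+B_iv_i$, where $J_i$ is the shift matrix and $B_i$ is the last unit vector. Put

$$p_i=d_i\kappa_i,\qquad\sigma_i=v_i+\kappa_i^\top x_i,\qquad A_i=J_i-B_i\kappa_i^\top,\qquad\pi=Hv.$$

Then (4) becomes

$$\dot x_i=A_ix_i+B_i\sigma_i,\qquad\dot\pi_i=h_i-d_i\sigma_i,\qquad\dot\xi=g.\tag{11}$$

The change from $v$ to $\pi$ is an analytic diffeomorphism. By Lemma 3, it suffices to find, for each finite-dimensional $\mathcal F$, one value of $(\kappa,d)$ for which $(x,\pi)$ is $\mathcal F$-free.

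If freeness holds almost everywhere for each finite-dimensional space, it also holds almost everywhere for each space of countable dimension. We use this repeatedly.

We argue by induction on $r_1+\dots+r_n$. The induction hypothesis is needed only for a single channel of order $r_j-1$, in the following form.

**(H)** Let $r_j\ge2$, let $\lambda(t)$ be analytic near $0$, and let $(u_0,\lambda)\ne(0,0)$. For any space $\mathcal G$ of countable dimension, the solution of
$$\dot u=A_ju+B_j\lambda(t),\qquad u(0)=u_0,$$
is $\mathcal G$-free for almost every $\kappa_j$.

When all $r_j=1$, statement (H) is not used, so the argument also starts the induction.

*Step 1: locking channels.* For $S\subset\{1,\dots,n\}$, define a system $\Sigma_S$ from (11) as follows. For each $i\notin S$, replace the equation for $\pi_i$, together with its initial condition, by the constraint $\sigma_i=0$.

The state of $\Sigma_S$ is $(x,\pi_S,\xi)$, with the original initial values. Since $H_{SS}>0$, the constraints and $(Hv)_S=\pi_S$ determine $v$. The vector field is analytic in $(\kappa,d)$ and polynomial in $d$.

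For $j\notin S$, let $\bar\pi_j(t)=(Hv)_j$ along the solution of $\Sigma_S$. Define the *residual* of $j$ as the pair

$$\delta_j=\pi_j^0-\bar\pi_j(0),\qquad\lambda_j(t)=h_j-\dot{\bar\pi}_j,$$

where $\pi^0$ is the original initial momentum. If all residuals vanish, the solution of $\Sigma_S$ solves (11).

If the residual of $j$ is nonzero, then $\sigma_j\not\equiv0$ in $\Sigma_{S\cup\{j\}}$. Otherwise the solution of that system would also solve $\Sigma_S$, with zero residual for $j$.

*Step 2: ordering the channels.* Suppose that $\sigma_j\equiv0$ in (11) for all $(\kappa,d)$. Evaluation at $t=0$ gives $x_j(0)=0$. Then $\dot x_j=A_jx_j$ gives $x_j\equiv0$ and $v_j\equiv0$. This holds for all gains with every $d_i\ne0$, and hence for all gains by continuity. Channel $j$ would be idle.

We may therefore fix parameters for which every $\sigma_j\not\equiv0$. For these parameters, and any proper subset $S$, the solution of $\Sigma_S$ does not solve (11). So some $j\notin S$ has a nonzero residual.

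Starting from $S_0=\emptyset$, we obtain sets $S_k=S_{k-1}\cup\{j_k\}$, $k=1,\dots,n$, such that $j_k$ has a nonzero residual in $\Sigma_{S_{k-1}}$. By analyticity, the same ordering works for almost every $(\kappa,d)$.

*Step 3: the claim and its first case.* Let

$$N=\{i:\ r_i=1\text{ or }x_i(0)\ne0\},\qquad z_k=(x_{N\cup S_k},\pi_{S_k}),$$

with $z_k$ evaluated along $\Sigma_{S_k}$. We claim that, for each finite-dimensional $\mathcal F$, the curve $z_k$ is $\mathcal F$-free for almost every $(\kappa,d)$. By Lemma 3, one value suffices. The case $k=n$ is the proposition.

When new coordinates are appended to coordinates $z$, write $\mathcal F'$ for the span of all Taylor coefficients, at zero in the new coordinates, of elements of $\mathcal F$. This is a space of functions of $(t,z)$. It has countable dimension and does not depend on the parameters.

For $k=0$, the curve consists of the $x_i=e^{A_it}x_i(0)$ with $i\in N$. Append the nonempty ones one at a time, starting from the empty curve, which is free by analyticity. Choose the earlier parameters so that the earlier coordinates $z(t)$ are $\mathcal F'$-free. Then $F(t,z(t),x_i)$ is a nonzero function of $(t,x_i)$ for each nonzero $F\in\mathcal F$. Statement (H), with $\lambda=0$, supplies a suitable $\kappa_i$.

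*Step 4: releasing one channel.* Assume the claim for $k-1$. Write $j=j_k$, $S=S_k$, $S'=S_{k-1}$ and $z=(x_{N\cup S'},\pi_{S'})$. Suppose that $z_k$ is not $\mathcal F$-free for any parameters.

Fix parameters for which the residual of $j$ is nonzero and the curve $\bar z(t)$ of $\Sigma_{S'}$ is $\mathcal F'$-free. Neither property involves $d_j$, which we now set equal to $1/\varepsilon$. Lemma 3 gives a finite sum

$$F_\varepsilon=\sum_i\varepsilon^iF_i,\qquad F_i\in\mathcal F,\quad F_0\ne0,\tag{12}$$

that vanishes along $\Sigma_S$ for every $\varepsilon>0$.

Solving for $v$ in $\Sigma_S$ gives

$$\sigma_j=a(t,x)\,y,\qquad y=\pi_j-\pi_j^*(t,x,\pi_{S'}),\qquad a=(H_{SS}^{-1})_{jj}>0,$$

with $\pi_j^*$ analytic. Hence

$$\varepsilon\dot y=-a(t,x)y+\varepsilon(h_j-\dot\pi_j^*).\tag{13}$$

The equations for $(x,\pi_{S'},\xi)$, and thus the expression for $\dot\pi_j^*$, do not contain $d_j$. At $y=0$ they are the equations of $\Sigma_{S'}$, along whose solution $\pi_j^*=\bar\pi_j$.

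By Step 1, $y\not\equiv0$. Some derivative $y^{(m)}(0)$ is therefore a nonzero polynomial in $1/\varepsilon$, and cannot tend to zero. This is hypothesis 1 of Lemma 5.

*Case $j\in N$.* The only new coordinate is $\pi_j$. Lemma 5, with $X=(x,\pi_{S'},\xi)$, gives

$$F_0(t,\bar z(t),\pi_j)=0$$

on an open set, and hence for all $\pi_j$ and small $t$. The Taylor coefficients of $F_0$ in $\pi_j$ lie in $\mathcal F'$ and vanish along $\bar z$. Thus $F_0=0$, a contradiction.

*Case $j\notin N$.* The new coordinates are $(x_j,\pi_j)$. In $\Sigma_{S'}$ we have $x_j\equiv0$ and $v_j\equiv0$, so its solution and the residual of $j$ are independent of $\kappa_j$. Before forming (12), we may therefore use (H) to choose $\kappa_j$ so that the solution of

$$\dot{\bar u}=A_j\bar u+B_j\lambda_j,\qquad\bar u(0)=B_j\delta_j,\tag{14}$$

is $\mathcal G$-free, where

$$\mathcal G=\operatorname{span}\big\{F'(t,\bar z(t))\,(u+B_j\bar\pi_j(t))^\alpha:\ F'\in\mathcal F',\ \alpha\text{ a multi-index}\big\}.$$

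Replace $x_j$ by $w=x_j/\varepsilon+B_j\pi_j$. The singular terms in (11) cancel, leaving

$$\dot w=A_j(w-B_j\pi_j)+B_jh_j,\qquad w(0)=B_j\pi_j^0.$$

Take $X=((x_i)_{i\ne j},\pi_{S'},\xi,w)$. Substitute $x_j=\varepsilon(w-B_j\pi_j)$ in $\pi_j=y+\pi_j^*$. By the implicit function theorem, $\pi_j$ is analytic in $(t,X,y,\varepsilon)$ near the line required in Lemma 5. Moreover, $a(t,x)-a(t,x)|_{x_j=0}$ is divisible by $\varepsilon$.

The system thus has the form (8). Its reduced solution consists of the solution of $\Sigma_{S'}$ together with $\bar w=\bar u+B_j\bar\pi_j$, by (14).

Factor out the largest possible power of $\varepsilon$:

$$F_\varepsilon\big(t,z,\varepsilon(w-B_j\pi_j),\pi_j\big)=\varepsilon^m\hat F(t,z,w,\pi_j,\varepsilon).$$

The exponent is finite, because $F_\varepsilon\neq0$ and the substitution is invertible for small $\varepsilon\ne0$. Hence $\hat F(\cdot,0)$ is nonzero. Its Taylor coefficients in $\pi_j$ are polynomials in $w$ with coefficients in $\mathcal F'$. Let $W(t,z,w)$ be a nonzero one.

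Lemma 5, applied to $\hat F$, gives $\hat F(t,\bar z(t),\bar w(t),\pi_j,0)=0$ for all $\pi_j$ and small $t$. In particular,

$$W(t,\bar z(t),\bar w(t))\equiv0.$$

Since $\bar z$ is $\mathcal F'$-free, $W(t,\bar z(t),u+B_j\bar\pi_j(t))$ is a nonzero element of $\mathcal G$. It vanishes along $\bar u$, contradicting the choice of $\kappa_j$.

The claim holds for $k$, and the proof is complete. ∎

## Appendix C. Proof of Lemma 2

The error equations are

$$M\dot s+Cs+K_Ds+K_Pe=k_IY_r\tilde\theta,\qquad\dot{\tilde\theta}=-k_I\Gamma(Y_r^\top\chi+\Delta^2\tilde\theta).$$

By periodicity, $M$ and $M^{-1}$ are bounded and $\|C\|\le k_C\|\dot q\|$. Also $\dot M=C+C^\top$. If $\Omega$ is IE, Lemma 1 gives $\Delta(t)\ge\Delta(T)>0$ for some $T$ and all $t\ge T$.

For (I) and (II), take

$$V=\tfrac12\big(s^\top Ms+e^\top K_Pe+\tilde\theta^\top\Gamma^{-1}\tilde\theta\big).$$

Then

$$\dot V=-s^\top K_Ds-e^\top K_PK_Se-k_I\Delta^2\|\tilde\theta\|^2.$$

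This gives boundedness, and exponential decay for (I) under IE. For (II), boundedness gives a constant $c$ such that

$$\frac d{dt}(e^\top M\dot e)\le-\tfrac12e^\top K_Pe+c\big(\|\dot e\|^2+\|\tilde\theta\|^2\big).$$

For small $\delta>0$, the function $V+\delta e^\top M\dot e$ is comparable to $V$ and decays exponentially for $t\ge T$.

For (III), take

$$V=\tfrac\beta2\big(\dot e^\top M\dot e+e^\top K_Pe\big)+\psi^\top M\dot e+\tfrac12\tilde\theta^\top\Gamma^{-1}\tilde\theta.$$

Its derivative is

$$\dot V=-\beta\dot e^\top K_D\dot e-\psi^\top K_Pe+\psi^\top(C^\top-K_D)\dot e+\dot\psi^\top M\dot e-k_I\Delta^2\|\tilde\theta\|^2.$$

We have $\|\psi\|\le\min(1,2\|e\|)$, $\|\psi\|^2\le2\psi^\top e$ and $\|\dot\psi\|\le2\|\dot e\|$. Hence there is a threshold for $\beta$, depending only on $K_P$, $K_D$, $k_C$ and the bounds on $M$, $M^{-1}$ and $\dot q_\star$, above which $V$ is comparable to $\|(e,\dot e,\tilde\theta)\|^2$ and

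$$\dot V\le-\tfrac12\psi^\top K_Pe-\|\dot e\|^2-k_I\Delta^2\|\tilde\theta\|^2.$$

Thus $e$ is bounded, so $\psi^\top K_Pe\ge c'\|e\|^2$ along the trajectory for some $c'>0$. Exponential decay under IE follows.

In all three cases $V$ is nonincreasing even without IE, so the errors, $\tau$, $\varphi$ and $\Omega$ are bounded. Since $0<Q(t)\le e^{\beta_0t}Q(0)$, the estimator has no finite escape time either. ∎
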